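\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\aic}{AIC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\convas}{\xrightarrow{\mathrm{a.s.}}}
\newcommand{\convd}{\xrightarrow{d}}
\let\hat\widehat

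\title[The edge of Toeplitz-Hankel products]{Edge universality and model selection for Schur-Hadamard products of Toeplitz and Hankel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Schur-Hadamard product of independent random Toeplitz and Hankel matrices,
\[
    W = N^{-1/2}\big(a_{|i-j|}\, b_{i+j}\big)_{1 \le i, j \le N},
\]
with symmetric sub-Gaussian inputs of unit variance. We prove that the top eigenvalues of $W/\sqrt{N^{-1}\tr W^2}$ have GOE Tracy-Widom fluctuations. The random normalisation is necessary: unless the inputs are random signs, the top eigenvalues of $W$ itself have Gaussian fluctuations of order $N^{-1/2}$. We also establish the Baik-Ben Arous-P\'ech\'e transition and eigenvalue sticking for spikes in arbitrary deterministic directions. This settles, with a correction, a prediction of Mukherjee. As an application, we find the limit law of the number of spikes selected by AIC-type criteria under this noise. For Gaussian inputs, the penalty factor $2+\delta_N$ with $\delta_N \to 0$ is weakly consistent if and only if $N^{2/3}\delta_N \to \infty$ when the noise level is estimated, and if and only if $N^{1/2}\delta_N \to \infty$ when its true value is used.
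\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A rule for counting the spikes of a signal-plus-noise matrix has to decide where the spectrum of the noise ends. The high-dimensional theory of the Akaike Information Criterion (AIC) and its variants \cite{BCF18, CMC20, Muk23b} therefore rests on two facts about extreme eigenvalues. One is the Baik-Ben Arous-P\'ech\'e (BBP) transition \cite{BBP05, BGN11}. The other is that the non-spiked eigenvalues stay within $O_P(N^{-2/3})$ of the edge \cite{BGGM11, KY13}.

Mukherjee \cite{Muk23b} took these two facts as assumptions, and derived from them the selection properties of AIC-type criteria in the spiked Wigner model. To probe the role of independence, he also ran the criteria on the noise matrix $W = N^{-1/2}\, T \odot H$, the entrywise product of a symmetric Toeplitz matrix and an independent Hankel matrix. He predicted that the edge results for Wigner noise would carry over to $W$. His simulations broadly supported this, with one unexplained exception: the estimators deteriorated when they were given the \emph{true} noise level.

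The matrix $W$ is built from only $3N-1$ independent variables. Its empirical spectral measure converges to the semi-circle law \cite{BM14, Muk23a}. As far as we know, even the boundedness of its operator norm has been open, and the norms of $N^{-1/2}T$ and $N^{-1/2}H$ do diverge \cite{Mec07}. The edge theorems for correlated matrices in \cite{AC19, AEKS20, BMP24} require joint Gaussianity or decay of dependence, whereas entries of $W$ at macroscopic distance share a factor. Given $T$, the matrix $W$ is a sum of independent matrices, but the covariance matrix of its entries has norm of order one, so the intrinsic freeness bounds of \cite{BBvH23} do not locate the edge. For ensembles of skew-shift type, which also use $O(N)$ independent variables, global and local laws were obtained in \cite{ALY19, AL20}.

In this article, we determine the edge behaviour of $W$. With $\tau = N^{-1}\tr W^2$, its largest eigenvalue is
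\[
    2 + (\tau - 1) + N^{-2/3} y_1 + O_P(N^{-1}),
\]
where $y_1$ converges in law to the GOE Tracy-Widom distribution, and $\sqrt{N}(\tau-1)$ is asymptotically normal. The prediction of \cite{Muk23b} is thus correct to first order. At the level of fluctuations it fails for the Gaussian inputs used there, and it becomes correct after dividing $W$ by $\sqrt{\tau}$. The version of AIC that estimates the noise level performs this division automatically, and the version that uses the true value does not. This accounts for the anomaly in the simulations.

Following Feldheim and Sodin \cite{FS10}, who built on \cite{Sos99}, we reach the edge through Chebyshev polynomials of degree of order $N^{1/3}$. For $W$, their traces count long walks in which all sums and all differences of consecutive vertices are paired, through two unrelated pairings. We avoid enumerating these walks. First we expand in Wick polynomials of the GOE, which collects the entire GOE contribution in the constant term. Next we show that every remaining pair of pairings loses a positive fraction of its degrees of freedom. Finally, we bound the number of such pairs by a crude norm estimate for the same model \emph{in a smaller dimension}.

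Several of these ingredients have precedents. Hermite expansions around a Gaussian null underlie the low-degree method \cite{KWB19}. The heat flow on trace polynomials was used in \cite{DHK13}. The polynomial method of \cite{CGTvH24} also converts a priori bounds in other dimensions into bounds on the coefficients of a $1/N$ expansion, by a different mechanism. A Gaussian shift of the edge that masks the Tracy-Widom law is known for sparse Erd\H{o}s-R\'enyi graphs \cite{HLY20}.

Section~\ref{sec:set-up} introduces the model and states the random matrix results. Section~\ref{sec:aic} applies them to model selection, and Section~\ref{sec:conc} lists some open questions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Set-up and main results}\label{sec:set-up}
\subsection{The model}
Let $W$ be the $N \times N$ symmetric matrix with entries
\[
    W_{ij} = \frac{a_{|i-j|}\, b_{i+j}}{\sqrt{N}}.
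\]
The following assumption is in force throughout.
\begin{assumption}
The sequences $(a_d)_{d \ge 0}$ and $(b_s)_{s \ge 2}$ are independent of each other. Each is i.i.d.\ with a symmetric sub-Gaussian law of variance one.
\end{assumption}

Write $\mu_1 \ge \cdots \ge \mu_N$ for the eigenvalues of $W$. For a symmetric matrix $Z$, let $\tau(Z) = N^{-1}\tr Z^2$, and put
\[
    \tau = \tau(W), \qquad \varsigma^2 = \tfrac43 \Var(a_0^2) + \tfrac23 \Var(b_2^2).
\]
Thus $\varsigma = 2$ for Gaussian inputs. We have $\varsigma = 0$ exactly when both inputs are random signs, and then $\tau = 1$. On the negligible event $\{\tau = 0\}$, ratios with denominator $\sqrt\tau$ are set to zero.

We denote by $G$ a GOE matrix independent of $W$, with off-diagonal variance $1/N$ and diagonal variance $2/N$. Its top eigenvalues, centred at $2$ and multiplied by $N^{2/3}$, converge jointly in law to the points $\chi_1 > \chi_2 > \cdots$ of the Airy$_1$ process. The distribution function $F_{\mathrm{TW}}$ of $\chi_1$ is that of the GOE Tracy-Widom law \cite{TW96}.

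\subsection{Results on the noise matrix}
\begin{theorem}\label{thm:edge}
Fix $j \ge 1$.
\begin{enumerate}
    \item[(a)] We have
    \[
        \Big(N^{2/3}\Big(\frac{\mu_i}{\sqrt{\tau}} - 2\Big)\Big)_{i \le j} \convd (\chi_i)_{i \le j}.
    \]
    \item[(b)] We have $\sqrt{N}(\mu_j - 2) = \sqrt{N}(\tau - 1) + o_P(1) \convd \cN(0, \varsigma^2)$.
    \item[(c)] There are constants $c, C > 0$ such that, for $0 \le y \le N^{2/3}$,
    \[
        \bP\big(\|W\|_{\op} > \sqrt{\tau}\,(2 + yN^{-2/3})\big) \le Ce^{-c\sqrt{y}} + CN^{-2}.
    \]
    Moreover, $\|W\|_{\op} \convas 2$ and $\mu_j \convas 2$.
\end{enumerate}
\end{theorem}
In particular, $N^{2/3}(\mu_1 - 2)$ is tight if and only if both inputs are random signs. In that case it has the Tracy-Widom limit.

\subsection{Results on the spiked model}
Fix $\sigma > 0$, $k \ge 0$ and $\lambda_1 \ge \cdots \ge \lambda_k > 0$. For each $N$, let $u_1, \ldots, u_k$ be arbitrary deterministic orthonormal vectors. Let $\ell_1 \ge \cdots \ge \ell_N$ be the eigenvalues of
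\begin{equation}\label{eq:model}
    X = \sum_{i=1}^k \lambda_i u_i u_i^\top + \sigma W,
\end{equation}
and let $\psi_\sigma(x) = x + \sigma^2/x$.

\begin{theorem}\label{thm:bbp}
Under model \eqref{eq:model}, the following hold.
\begin{enumerate}
    \item[(a)] $\ell_i \convas \psi_\sigma(\max\{\lambda_i, \sigma\})$ for $i \le k$, and $\ell_i \convas 2\sigma$ for each fixed $i > k$.
    \item[(b)] If all the $\lambda_i$ exceed $\sigma$, then $\ell_{k+i} = \sigma\mu_i + o_P(N^{-2/3})$ for each fixed $i \ge 1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) verifies the BBP assumption of \cite{Muk23b}, so Theorem~1 of that paper, on fixed penalty factors, applies to \eqref{eq:model}. By part (b), its fluctuation assumption $N^{2/3}(\ell_{k+i} - 2\sigma) = O_P(1)$ fails whenever $\varsigma > 0$.
\end{remark}

\subsection{Comparison with the GOE}
Both theorems come from a comparison of high-degree moments. Define the homogeneous Chebyshev polynomials by
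\[
    U_0 = 1, \qquad U_1 = x, \qquad U_{n+1}(x,t) = xU_n(x,t) - tU_{n-1}(x,t),
\]
so that $U_n(2\cos\theta, 1) = \sin((n+1)\theta)/\sin\theta$. For a function $g$ of a symmetric matrix $Z$, let $\nabla g$ be the symmetric matrix such that $dg = \tr(\nabla g\, dZ)$.

\begin{theorem}\label{thm:comparison}
Fix $K \ge 1$ and an integer $j \ge 0$, and let $D = KN^{1/3}$. For integers $s \ge 0$ and $n_1, \ldots, n_j \ge 1$ with $2s + \sum_i n_i \le D$, put
\begin{equation}\label{eq:Fhat}
    \hat F(Z) = \tau(Z)^s \prod_{i=1}^j \tr U_{n_i}\big(Z, \tau(Z)\big).
\end{equation}
Then, uniformly in $s$ and the $n_i$, we have $\bE \hat F(G) = O(N^{j/3})$ and
\[
    |\bE \hat F(W) - \bE \hat F(G)| + \|\bE \nabla \hat F(W)\|_{\op} = O(N^{j/3 - c_0}),
\]
where $c_0 = 1/2200$.
\end{theorem}

The proof has two independent halves. For an integer partition $\nu = (\nu_1, \ldots, \nu_m)$, write $|\nu|$ for its sum, $m$ for its number of parts, and $m_2$ for the number of parts equal to $2$. Let $p_n(Z) = \tr Z^n$ and $p_\nu = \prod_i p_{\nu_i}$. The \emph{Wick ordering} of a scalar- or matrix-valued polynomial $g$ is the polynomial
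\[
    \wick{g}(Z) = \bE\, g(Z + \ii G).
\]
This operation inverts the map $g \mapsto \bE\, g(\cdot + G)$. The first half bounds the Wick moments of $W$.

\begin{proposition}\label{prop:moments}
There is a constant $C$, depending only on the input laws, with the following property. If $l \ge 0$ and $r = l + |\nu|$ satisfies $r \ge 1$ and $2r^2 + 1 \le N$, then
\[
    \big\|\bE\, \wick{Z^l p_\nu}(W)\big\|_{\op} \le (C\log N)^r\, r^{3m/2} \Big(\frac{N}{r^2}\Big)^{\min\{m_2/2,\ m - r/22\}}.
\]
\end{proposition}

The second half concerns the GOE only.

\begin{proposition}\label{prop:coefficients}
For large $N$, the polynomial \eqref{eq:Fhat} has an expansion $\hat F = \sum_{|\nu| \le D} c_\nu \wick{p_\nu}$ in which $c_\emptyset = \bE \hat F(G)$, $|c_\emptyset| \le CD^j$ and, for $r = |\nu| \ge 1$,
\[
    |c_\nu| \le C^r D^{j - m/16}\, r^{-3m/2} \Big(\frac{N}{r^2}\Big)^{-m_2/2}.
\]
Here $C$ depends only on $K$ and $j$.
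\end{proposition}

The factor $N^{m_2/2}$ in Proposition~\ref{prop:moments} reflects the fluctuations of $\tr W^2$, which are of order $\sqrt{N}$ when $\varsigma > 0$. The compensating factor in Proposition~\ref{prop:coefficients} comes from using $\tau(Z)$, in place of $1$, as the second argument of $U_n$.

\section{Estimating the number of spikes}\label{sec:aic}
Suppose that all the spikes in \eqref{eq:model} exceed $\sigma$, and that the candidate ranks are $0, \ldots, q-1$ for a fixed $q \ge k+2$. Up to terms not depending on $j$, the scores derived in \cite{Muk23b} are
\begin{align}
    \aic^{(\gamma)}_j &= \frac{N(N+1)}{2}\log \sum_{i > j} \ell_i^2 + \gamma\Big(Nj - \frac{j(j-1)}{2}\Big) && (\sigma \text{ unknown}), \label{eq:unknown} \\
    \aic^{(\gamma)}_j &= \frac{N}{2\sigma^2}\sum_{i > j} \ell_i^2 + \gamma\Big(Nj - \frac{j(j-1)}{2}\Big) && (\sigma \text{ known}). \label{eq:known}
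\end{align}
Let $\hat k_\gamma$ minimise the score over $0 \le j < q$. It is called weakly consistent if $\bP(\hat k_\gamma = k) \to 1$, and strongly consistent if $\hat k_\gamma \convas k$.

\begin{theorem}\label{thm:aic}
Let $\gamma = 2 + \delta_N$, where $\delta_N \to 0$.
\begin{enumerate}
    \item[(a)] For the scores \eqref{eq:unknown}, if $N^{2/3}\delta_N \to x \in [-\infty, \infty]$, then
    \[
        \hat k_\gamma - k \convd \min\big\{q - 1 - k,\ \#\{i : \chi_i > x/2\}\big\}.
    \]
    Hence $\hat k_\gamma$ is weakly consistent if and only if $N^{2/3}\delta_N \to \infty$. It is strongly consistent if $\delta_N \ge N^{-2/3}(\log N)^3$.
    \item[(b)] For the scores \eqref{eq:known}, if $\varsigma > 0$ and $N^{1/2}\delta_N \to x \in [-\infty, \infty]$, then
    \[
        \bP(\hat k_\gamma = k) \to \Phi\Big(\frac{x}{2\varsigma}\Big), \qquad \bP(\hat k_\gamma = q-1) \to 1 - \Phi\Big(\frac{x}{2\varsigma}\Big),
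    \]
    where $\Phi$ is the standard normal distribution function. Hence $\hat k_\gamma$ is weakly consistent if and only if $N^{1/2}\delta_N \to \infty$. If $\varsigma = 0$, the conclusions of (a) hold instead.
\end{enumerate}
\end{theorem}

Take Gaussian inputs and AIC itself, that is, $\gamma = 2$. With $\sigma$ estimated, the probability of correct selection tends to $F_{\mathrm{TW}}(0) \approx 0.83$. With the true $\sigma$ it tends to $1/2$, and in the other half of the cases AIC selects the largest model on offer.

These limits agree qualitatively with Table~2 of \cite{Muk23b}, where $N = 1000$. With the true $\sigma$, replacing GOE noise by $W$ lowers the reported success rate of AIC from $0.94$ to $0.61$, and raises the standard deviation of $\hat k_2$ from $0.24$ to $2.90$. With $\sigma$ unknown, the same replacement changes little: the success rates are $0.70$ and $0.66$, and the standard deviations are $0.51$ and $0.54$. At this value of $N$, the Gaussian scale $2/\sqrt{N} \approx 0.063$ is already about six times $N^{-2/3}$.

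\section{Discussion}\label{sec:conc}
The Toeplitz and Hankel structure enters Theorem~\ref{thm:comparison} only through Proposition~\ref{prop:moments}. The same comparison therefore holds for any ensemble whose Wick moments obey that bound, which tolerates a loss of $C\log N$ per matrix entry. This may be useful for other patterned matrices. We have not tried to optimise $c_0$.

Our argument uses the symmetry of the input laws, which we expect to be unnecessary. We have not treated the fluctuations of the outliers, or spikes in the critical window. Local statistics in the bulk would need polynomials of degree of order $N$, well beyond the range of Proposition~\ref{prop:moments}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and $[N] = \{1, \ldots, N\}$. The $L^p$ norm of a random matrix means that of its operator norm. Constants $c, C$ may change from line to line. We use the following standard results.
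\begin{enumerate}
    \item[(T1)] \cite{RV13} If $x$ has independent centred coordinates with bounded sub-Gaussian norms, then $\bP(|x^\top Bx - \bE x^\top Bx| > y) \le 2\exp(-c\min\{y^2/\|B\|_F^2,\ y/\|B\|_{\op}\})$.
    \item[(T2)] \cite{Tro12} For symmetric $N \times N$ matrices $B_s$ and independent random signs or standard Gaussians $\epsilon_s$, one has $\|\sum_s \epsilon_s B_s\|_{L^p} \le C\sqrt{p + \log N}\,\|\sum_s B_s^2\|_{\op}^{1/2}$.
    \item[(T3)] \cite{Pis86} A locally Lipschitz function $g$ of a standard Gaussian vector satisfies $\|g - \bE g\|_{L^p} \le C\sqrt{p}\,\||\nabla g|\|_{L^p}$ for $p \ge 1$.
    \item[(T4)] \cite{BBLM05} If $g$ is a function of independent variables and $g^{(i)}$ is obtained by resampling the $i$-th one, then $\|g - \bE g\|_{L^p} \le C\sqrt{p}\,\|(\sum_i (g - g^{(i)})^2)^{1/2}\|_{L^p}$ for $p \ge 2$.
    \item[(T5)] \cite{Sos99, FS10} The Airy$_1$ process is simple, has no fixed atoms, and is determined by its moment measures. Their Laplace transforms $\bE\prod_{a \le j}\sum_i e^{t_a\chi_i}$ are finite for $t_1, \ldots, t_j > 0$.
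\end{enumerate}

Regard $W = W(a,b)$ as a bilinear function of $a = (a_0, \ldots, a_{N-1})$ and $b = (b_2, \ldots, b_{2N})$. The pair $(|i-j|, i+j)$ determines $\{i, j\}$, so
\begin{equation}\label{eq:frob}
    \|W(a,b)\|_F \le \sqrt{2/N}\,|a|\,|b|.
\end{equation}
Let $\omega_1 = \sup_{|b'| \le 1}\|W(a,b')\|_{\op}$ and $\omega_2 = \sup_{|a'| \le 1}\|W(a',b)\|_{\op}$.

\begin{lemma}\label{lem:norm}
Let $N \ge 3$.
\begin{enumerate}
    \item[(a)] For each fixed $p \ge 1$,
    \begin{gather*}
        \|\omega_1\|_{L^p} + \|\omega_2\|_{L^p} \le C_pN^{-1/4}\log N, \\
        \|W\|_{L^p} \le C_p\log N, \qquad \|\tau - 1\|_{L^p} \le C_pN^{-1/2}.
    \end{gather*}
    \item[(b)] For Gaussian inputs, $\|W\|_{L^p} \le C\log N$ for all $1 \le p \le \sqrt{N}$, with $C$ absolute.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend all vectors by zero. For unit vectors $u, v$,
\[
    \sup_{|b'| \le 1}\big(u^\top W(a,b')v\big)^2 = \frac1N\sum_h\sum_{i,j}(u_iu_{i+h})(v_jv_{j-h})\,a_{|i-j|}a_{|i-j+2h|}.
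\]
For $h = 0$, the inner sum is at most $\max_d a_d^2$. For $h \ne 0$, it is a bilinear form with a Toeplitz matrix, whose norm is at most $\sup_\theta|g_h(\theta)|$, where
\[
    g_h(\theta) = \sum_{|d| < N}a_{|d|}a_{|d+2h|}e^{\ii d\theta}.
\]
By Cauchy-Schwarz, $\sum_h |(u_iu_{i+h})_i|\,|(v_jv_{j-h})_j| \le 1$. Hence
\[
    N\omega_1^2 \le \max_d a_d^2 + \max_{0 < |h| < N}\sup_\theta|g_h(\theta)|.
\]
Each $g_h(\theta)$ with $h \ne 0$ is a quadratic form in $a$ with mean $O(1)$, operator norm $O(1)$ and Frobenius norm $O(\sqrt N)$. By Bernstein's inequality for trigonometric polynomials, the supremum over $\theta$ is at most twice the maximum over a grid of $O(N)$ points. Now (T1) and a union bound give $\|N\omega_1^2\|_{L^p} \le C_p\sqrt N\log N$. For $\omega_2$, treat the differences $i - j = d$ and $i - j = -d$ separately, at the cost of a factor $2$. The same argument then applies with the Hankel matrices $(b_{i+j}b_{i+j+2h})_{i,j}$, which become Toeplitz on reversing the columns.

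Write $W = \sum_s b_sB_s$. Each $B_s$ is supported on one anti-diagonal, so $\sum_s B_s^2$ is diagonal, with entries at most $2|a|^2/N$. Applying (T2) given $a$ and the moduli $|b_s|$ yields the bound on $\|W\|_{L^p}$. Next,
\begin{equation}\label{eq:tau}
    \tau - 1 = \frac{1}{N^2}\sum_{i,j}\Big[(a_{|i-j|}^2 - 1) + (b_{i+j}^2 - 1) + (a_{|i-j|}^2 - 1)(b_{i+j}^2 - 1)\Big].
\end{equation}
By the Marcinkiewicz-Zygmund inequality, the first two terms contribute $O(N^{-1/2})$ in $L^p$. Applying it first in $b$ and then in $a$ shows that the third contributes $O(N^{-1})$. This proves (a).

For (b), note from \eqref{eq:frob} that $\omega_1$ is a $\sqrt{2/N}$-Lipschitz function of $a$. By (T3) and (a), $\|\omega_1\|_{L^p} \le CN^{-1/4}\log N$ for all $p \le \sqrt N$. Given $a$, the norm $\|W\|_{\op}$ is $\omega_1$-Lipschitz in $b$, and by (T2) its mean is at most $C|a|\sqrt{(\log N)/N}$. A second use of (T3) gives $\|W\|_{L^p} \le C\sqrt{\log N} + C\sqrt p\,\|\omega_1\|_{L^p} \le C\log N$.
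\end{proof}

\subsection{Proofs for the Wick moments}
Fix $l$ and $\nu$. Their \emph{diagram} is the disjoint union of an oriented path of length $l$ and oriented cycles of lengths $\nu_1, \ldots, \nu_m$. We call its $r+1$ vertices \emph{sites}, and its $r$ edges $e = (e^-, e^+)$ \emph{steps}. For a real function $x$ on the sites, put
\[
    s_e = x_{e^+} + x_{e^-}, \qquad d_e = x_{e^+} - x_{e^-}.
\]
If $x$ takes values in $[N]$, let $Z_e$ be the entry of $Z$ at $(x_{e^-}, x_{e^+})$. An entry of $Z^lp_\nu(Z)$ is the sum of $\prod_e Z_e$ over all such $x$ with prescribed values at the ends of the path.

A pair $(\pi, \rho)$ of perfect matchings of the steps is \emph{compatible} with $x$ if $s_e = s_{\pi e}$ and $|d_e| = |d_{\rho e}|$ for all $e$. It is \emph{proper} if, in addition, $d_e = 0$ whenever $\pi e = \rho e$. Let $n(x)$ and $n^*(x)$ be the numbers of compatible and proper pairs. Let $G^\circ$ be $G$ with its diagonal set to zero.

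\begin{lemma}\label{lem:proper}
For every $x$ with values in $[N]$,
\[
    \Big|\bE\prod_e(W_e + \ii G_e)\Big| \le C^rN^{-r/2}n^*(x).
\]
For Gaussian inputs, $\bE\prod_e(W_e + \ii G^\circ_e) = N^{-r/2}n^*(x)$.
\end{lemma}
\begin{proof}
Expand the first product into $2^r$ terms. The odd moments of the inputs vanish, and their $2h$-th moments are at most $C^h(2h-1)!!$. Together with Wick's formula for $G$, this bounds each term by $C^rN^{-r/2}n(x)$. We may therefore assume that $n(x) > 0$.

Partition the steps into $s$-classes by the value of $s_e$, and into $d$-classes by the value of $|d_e|$. All classes have even size. Suppose that some pair $\{e, e'\}$ with $d_e \ne 0$ is both an $s$-class and a $d$-class. It contributes the factor $(W_e + \ii G_e)^2$, which is centred and independent of the other factors. The expectation is then zero.

Otherwise, choose a compatible pair uniformly at random. A uniform matching of $2h \ge 4$ points avoids any given family of disjoint pairs with probability at least $1 - h/(2h-1) \ge 1/3$. So, with probability at least $3^{-r/2}$, the matching $\pi$ contains no two-element $d$-class with $d_e \ne 0$. Given $\pi$, with probability at least $3^{-r/2}$, the matching $\rho$ shares no pair with $\pi$ inside the $d$-classes of size at least four. If both events occur, the pair is proper. Thus $n(x) \le 3^rn^*(x)$, and the first claim follows.

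For Gaussian inputs, Wick's formula gives $N^{-r/2}\sum_{(\pi,\rho)}\sum_I(-1)^{|I|}$. Here $(\pi, \rho)$ runs over compatible pairs, and $I$ runs over sets of pairs that are common to $\pi$ and $\rho$ and have $d_e \ne 0$. The inner sum is the indicator that $(\pi, \rho)$ is proper.
\end{proof}

A \emph{pattern} consists of two perfect matchings $\pi, \rho$ of the steps, and signs $\epsilon_e = \epsilon_{\rho e} \in \{\pm1\}$. Its solution space is
\[
    V = \{x \in \bR^{r+1} : s_e = s_{\pi e} \text{ and } d_e = \epsilon_ed_{\rho e} \text{ for all } e;\ d_e = 0 \text{ if } \pi e = \rho e\}.
\]
This space contains the constant functions. The number of patterns with $x \in V$ lies between $n^*(x)$ and $2^rn^*(x)$. We call $\pi e$ and $\rho e$ the \emph{partners} of $e$. In the next two proofs, coordinates are regarded as linear forms on $V$.

\begin{lemma}\label{lem:dim1}
Every pattern satisfies $\dim V \le 1 + r/2 + m - r/22$.
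\end{lemma}
\begin{proof}
List the coordinate forms along the path, and then along each cycle, repeating the first site of a cycle at its end. This also orders the steps. Call an entry of the list a \emph{pivot} if it is not in the span of the earlier entries. The pivots form an ordered basis of the dual of $V$. The \emph{leading term} of a non-zero form is its last non-zero term in this basis.

Call a step \emph{opening} if both its partners come later, \emph{closing} if both come earlier, and \emph{mixed} otherwise. Call it \emph{fresh} if its terminal entry is a pivot. A fresh step must be opening. Its partners are distinct, since otherwise $d_e = 0$. Let $n_0$ count the components whose first entry is not a pivot, $n_1$ the mixed steps, and $n_2$ the opening steps that are not fresh. There are $(r - n_1)/2$ opening steps and equally many closing steps. Hence
\begin{equation}\label{eq:pivots}
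    \dim V = 1 + m + \frac r2 - \Big(n_0 + \frac{n_1}{2} + n_2\Big).
\end{equation}

Call a closing step \emph{good} if both its partners are fresh. At most $n_1 + 2n_2$ closing steps are not good. So at most $2n_1 + 3n_2$ steps are neither fresh nor good. For a good step $e$,
\[
    x_{e^\pm} = \tfrac12(s_{\pi e} \pm \epsilon_ed_{\rho e}),
\]
where $\pi e$ and $\rho e$ are distinct fresh steps. Let $e^*$ be the later of the two. Both endpoints of $e$ then have leading term $\pm\frac12$ times the pivot at the end of $e^*$.

This has two consequences. First, consecutive good steps have the same $e^*$. As $e^*$ has only two partners, a run of consecutive good steps in a component has length at most two. Second, a good step cannot start at a pivot. So every maximal run either starts a component counted by $n_0$, or follows a step that is neither fresh nor good. Counting the closing steps, we get
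\[
    \frac{r - n_1}{2} \le (n_1 + 2n_2) + 2(n_0 + 2n_1 + 3n_2).
\]
Thus $r/2 \le 11(n_0 + n_1/2 + n_2)$, and \eqref{eq:pivots} gives the claim.
\end{proof}

When there are many short cycles, we need a different bound.

\begin{lemma}\label{lem:dim2}
Every pattern satisfies $\dim V \le 1 + r/2 + m_2/2$.
\end{lemma}
\begin{proof}
Each form $s_e$, and each form $d_e$ up to sign, occurs an even number of times among the steps. We call this property \emph{evenness}. A \emph{spur} is a site lying on two distinct steps whose two neighbours carry the same form. In particular, both sites of a $2$-cycle are spurs. To remove a spur, delete it and its two steps, and merge its neighbours. This preserves evenness, and lowers the rank of the family of coordinate forms by at most one. Call a cycle \emph{collapsible} if some sequence of removals turns it into an isolated site.

\emph{Step 1: diagrams without spurs.} Consider an even diagram with one path, some cycles of positive length, $r'$ steps and no spur. We claim that its forms have rank at most $1 + r'/2$. Choose matchings $\pi', \rho'$ and signs $\epsilon'_e$ witnessing evenness. Let $P$ be the orthogonal projection onto the image of $V$ in the space of functions on the sites of this diagram. Let $g_e^\pm = (\delta_{e^+} \pm \delta_{e^-})/2$, where the $\delta$'s are coordinate vectors. Every site other than the ends of the path occurs twice as an endpoint of a step, so
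\[
    \tr P - 1 \le \sum_e\big(|Pg_e^+|^2 + |Pg_e^-|^2\big), \qquad \sum_e\big(|g_e^+|^2 + |g_e^-|^2\big) = r'.
\]
We have $Pg_e^+ = Pg^+_{\pi'e}$ and $Pg_e^- = \epsilon'_ePg^-_{\rho'e}$. The steps $e$ and $\pi'e$ share no site, as such a site would be a spur. Hence $\langle g_e^+, g_{\pi'e}^+\rangle = 0$. If $e$ and $\rho'e$ share a site, then $\epsilon'_e = 1$ for the same reason, and $\langle g_e^-, g^-_{\rho'e}\rangle = -1/4$. So $\langle g_e^-, \epsilon_e'g^-_{\rho'e}\rangle \le 0$ in all cases. Whenever $Pg = Pg'$ and $\langle g, g'\rangle \le 0$,
\[
    |Pg|^2 + |Pg'|^2 = \tfrac12|P(g + g')|^2 \le \tfrac12(|g|^2 + |g'|^2).
\]
Summing over the pairs of $\pi'$ and $\rho'$ gives $\tr P \le 1 + r'/2$, as claimed.

\emph{Step 2: the first removals.} Return to the original diagram, and let $z$ be its number of collapsible cycles of length at least four. Reversing the removals shows that such a cycle is the contour walk of a tree with at least two edges. Two leaves of the tree give two non-adjacent spurs. Let $J$ consist of two such spurs from each of these cycles, and one site from each $2$-cycle. Then $|J| = 2z + m_2$.

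Removing the sites in $J$ lowers the rank by the dimension of the space $V_J$ of those $x \in V$ that vanish off $J$. Take $t \in J$ and a step $e$ at $t$. On $V_J$ we have $s_e = x_t$ and $d_e = \pm x_t$. If $\pi e = \rho e$, then $x_t = 0$ on $V_J$. Otherwise, one partner of $e$ is not incident to $t$, and it has at most one endpoint in $J$. So on $V_J$ either $x_t = 0$, or $x_t = \pm x_{t'}$ for some other $t' \in J$. It follows that $\dim V_J \le |J|/2$.

\emph{Step 3.} After removing $J$, remove further spurs until none is left, say $h$ of them. At most $z + m_2$ cycles have become isolated sites, and Step 1 applies to the rest. Therefore
\[
    \dim V \le \frac{|J|}{2} + h + (z + m_2) + 1 + \frac{r - 2|J| - 2h}{2} = 1 + \frac r2 + \frac{m_2}{2}. \qedhere
\]
\end{proof}

It remains to count the patterns. For $M \ge 1$, put
\[
    \cS(M) = \sum_{\text{patterns}}M^{\dim V - 1 - r/2}.
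\]

\begin{lemma}\label{lem:entropy}
For $M = 2r^2 + 1$, we have $\cS(M) \le (C\log M)^r\,r^{3m/2}$, with $C$ absolute.
\end{lemma}
\begin{proof}
First let $M = 2h+1 \ge 3$ be any odd integer, and let $f = \dim V$. We claim that
\begin{equation}\label{eq:lattice}
    8^{-(r+1)}M^f \le \#\big(V \cap [M]^{r+1}\big) \le M^f.
\end{equation}
The upper bound holds because some $f$ coordinates determine a point of $V$. For the lower bound, select $r + 1 - f$ of the defining equations that cut out $V$. On $\{0, \ldots, h\}^{r+1}$, each of the corresponding linear forms takes integer values in $[-2h, 2h]$. By the pigeonhole principle, some common level set has at least $4^{-(r+1)}(h+1)^f$ points. Subtract one of these points from all of them, and add the constant $h+1$. This yields points of $V \cap [M]^{r+1}$, proving \eqref{eq:lattice}.

Let $Y = W + \ii G^\circ$, where $W$ now has \emph{Gaussian} inputs and both matrices have size $M$. Summing the identity in Lemma~\ref{lem:proper} over $x$, and using \eqref{eq:lattice}, gives
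\begin{equation}\label{eq:sandwich}
    C^{-r}\cS(M) \le \frac1M\,\bE\Big[\mathbf{1}^\top Y^l\mathbf{1}\prod_{i=1}^m\tr Y^{\nu_i}\Big] \le \cS(M).
\end{equation}

Now take $M = 2r^2+1$, and let $\Xi = 1 + \|Y\|_{\op} + (|a| + |b|)/\sqrt M$. By Lemma~\ref{lem:norm}-(b), (T2) and (T3), we have $\|\Xi\|_{L^r} \le C\log M$. Let $1 \le n \le r$. By \eqref{eq:frob}, the gradient of $\tr Y^n$ in the underlying standard Gaussian variables has length at most $Cn\sqrt M\,\Xi^n$. So (T3) gives
\begin{equation}\label{eq:centred}
    \|\tr Y^n - \bE\tr Y^n\|_{L^{r/n}} \le (C\log M)^n\sqrt{rM}.
\end{equation}

To bound the mean, let $\cS_n$ denote $\cS$ for $l = 0$ and $\nu = (n)$. If $n$ is odd, there are no patterns. If $n$ is even, the exponents in $\cS_n$ are integers, so they are non-positive by Lemma~\ref{lem:dim2}. Hence $\cS_n$ is non-increasing. Apply \eqref{eq:sandwich} in dimension $M$ and in dimension $2n^2+1$, and use the norm bound in the latter dimension. This gives
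\[
    0 \le \bE\tr Y^n \le \cS_n(M) \le \cS_n(2n^2+1) \le (2n^2+1)(C\log M)^n.
\]
With \eqref{eq:centred}, we obtain $\|\tr Y^n\|_{L^{r/n}} \le (C\log M)^nr^{3/2}$. Finally, $|\mathbf 1^\top Y^l\mathbf 1| \le M\Xi^l$. H\"older's inequality in \eqref{eq:sandwich}, with exponents $r/l, r/\nu_1, \ldots, r/\nu_m$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The matrix $\bE\,\wick{Z^lp_\nu}(W)$ is symmetric, so its norm is at most its largest absolute row sum. Since $V$ contains the constants, at most $N^{\dim V - 1}$ points of $V \cap [N]^{r+1}$ have a given value at the first site of the path. By Lemma~\ref{lem:proper}, every absolute row sum is at most $C^r\cS(N)$. For $M = 2r^2+1 \le N$, Lemmas~\ref{lem:dim1} and~\ref{lem:dim2} give
\[
    \cS(N) \le (N/M)^{\min\{m_2/2,\ m - r/22\}}\cS(M).
\]
Now apply Lemma~\ref{lem:entropy}. Replacing $M$ by $r^2$ in the first factor costs at most $3^r$.
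\end{proof}

\subsection{Proofs for the comparison with the GOE}
Let $\cA$ be the generator of the GOE heat flow, so that $\bE g(Z+G) = e^{\cA}g(Z)$ for polynomials $g$. We have $\cA(gh) = g\,\cA h + h\,\cA g + \Gamma(g,h)$, where $\Gamma(g,h) = \frac2N\tr(\nabla g\,\nabla h)$. For a polynomial $P$, and $Z$ with eigenvalues $x_i$,
\begin{equation}\label{eq:generator}
    \cA\tr P(Z) = \frac1{2N}\sum_{i,i'}\frac{P'(x_i) - P'(x_{i'})}{x_i - x_{i'}} + \frac1{2N}\tr P''(Z),
\end{equation}
where the quotient means $P''(x_i)$ when $x_i = x_{i'}$.

The identities below follow from $\sum_n U_n\zeta^n = (1 - x\zeta + t\zeta^2)^{-1}$. Primes denote derivatives in $x$, and in this subsection $a, b, c, i$ are non-negative integer indices.
\begin{gather*}
    U_aU_b = \sum_{i \le \min\{a,b\}}t^iU_{a+b-2i}, \qquad U_n' = \sum_{c + 2i = n-1}(c+1)t^iU_c, \qquad \partial_tU_n = -U_{n-1}', \\
    \frac{U_n(x,t) - U_n(y,t)}{x - y} = \sum_{a+b = n-1}U_a(x,t)U_b(y,t).
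\end{gather*}
Write $f_n = \tr U_n(Z,t)$, so that $f_0 = N$. Then
\begin{equation}\label{eq:dt}
    \partial_tf_n = -\sum_{c+2i = n-2}(c+1)t^if_c.
\end{equation}
Let $\cB = \cA + \partial_t$, with $\cA$ acting on $Z$ at fixed $t$. For $P = U_n$, the first term of \eqref{eq:generator} equals $\frac1{2N}\sum_{a+b+2i=n-2}(a+b+2)t^if_af_b$. Combining its terms having $ab = 0$ with \eqref{eq:dt}, we get
\begin{equation}\label{eq:B}
    \cB f_n = \sum_{\substack{c + 2i = n-2 \\ c \ge 1}}t^if_c + \frac1{2N}\sum_{\substack{a+b+2i = n-2 \\ a, b \ge 1}}(a+b+2)t^if_af_b + \frac1{2N}\tr U_n''.
\end{equation}
The same identities give
\begin{equation}\label{eq:twist-join}
    \tr U_n'' = \sum_{c+2i = n-2}\alpha_c\,t^if_c, \qquad \Gamma(f_n, f_{n'}) = \frac2N\sum_{c+2i = n+n'-2}\alpha'_c\,t^if_c,
\end{equation}
with $0 \le \alpha_c \le (c+1)n^2$, $0 \le \alpha'_c \le (nn')^2$ and $\alpha'_0 \le \min\{n,n'\}^3$.

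From now on, regard $t, f_1, f_2, \ldots$ as free generators of a polynomial ring $\cR$, with $\deg t = 2$, $\deg f_n = n$ and the convention $f_0 = N$. Formulas \eqref{eq:dt}--\eqref{eq:twist-join}, the product rules, and $\cB t = \partial_tt = 1$, $\Gamma(t, \cdot) = 0$ define $\partial_t$ and $\cB$ on $\cR$. For $F \in \cR$, let $\hat F(Z)$ be its value at $t = \tau(Z)$, $f_n = \tr U_n(Z, \tau(Z))$. For $F$ homogeneous, define
\begin{equation}\label{eq:L}
    \cL F = \cB F + \Big(\frac1N + \frac{4(\deg F - 2)}{N^2}\Big)\partial_tF - \frac4{N^2}\,t\,\partial_t^2F,
\end{equation}
and extend linearly. Then
\begin{equation}\label{eq:intertwine}
    \cA\hat F = \widehat{\cL F}.
\end{equation}
Indeed, by the chain rule, $\cA\hat F$ is the value at $t = \tau$ of
\[
    \cA F + (\cA\tau)\,\partial_tF + \Gamma(\partial_tF, \tau) + \tfrac12\Gamma(\tau,\tau)\,\partial_t^2F.
\]
Here $\cA\tau = 1 + 1/N$ and $\Gamma(\tau,\tau) = 8\tau/N^2$. Since $\nabla\tau = 2Z/N$, Euler's identity gives $\Gamma(\partial_tF, \tau) = 4N^{-2}((\deg F - 2)\partial_tF - 2t\,\partial_t^2F)$. This proves \eqref{eq:intertwine}.

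We control $e^{\cL}$ through a family of weighted norms. Let $1 \le w \le D^{7/8}$ and $\beta = Bw/D$, where $B \ge 2$ is a constant to be chosen. For $h \in [0,1]$, put
\[
    T_h = \frac wD + \Big(1 + \frac1D\Big)h, \qquad \Lambda_h = \frac{1 + 9h}{10} + 3\beta, \qquad w_n = wD^{3/4}n^{1/4}.
\]
Give $t$ the weight $T_h$ and $f_n$ the weight $w_n\Lambda_h^{n/2}$, and extend multiplicatively to monomials. Let $\|F\|_h$ be the corresponding weighted sum of the absolute values of the coefficients of $F$.

\begin{lemma}\label{lem:flow}
One can choose $B = B(K)$ so that, for large $N$ and every $w$ as above, $\|e^{\cL}F\|_0 \le \|F\|_1$ for all $F \in \cR$ of degree at most $D$.
\end{lemma}
\begin{proof}
It suffices to show that
\begin{equation}\label{eq:super}
    \|\cL F\|_h \le \frac{d}{dh}\|F\|_h \quad\text{for every monomial } F \text{ of degree at most } D.
\end{equation}
Indeed, $\cL$ lowers the degree. So \eqref{eq:super} and the triangle inequality show that, for any $F$ of degree at most $D$, the Lipschitz function $h \mapsto \|e^{(1-h)\cL}F\|_h$ has a non-negative derivative almost everywhere.

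Let $F = t^s\prod_if_{n_i}$ and $L = \sum_in_i$, and drop the subscript $h$. The right side of \eqref{eq:super}, divided by $\|F\|$, is
\begin{equation}\label{eq:budget}
    \Big(1 + \frac1D\Big)\frac sT + \frac9{20}\,\frac L\Lambda.
\end{equation}
For large $N$ we have $\Lambda \le 2$ and $\Lambda - T \ge 2\beta$, so that $\eta := T/\Lambda \le 1 - \beta$. Also, $w_n$ is increasing, and $n \le w_n \le wD$ for $n \le D$.

The action of $\cB$ on $t^s$ contributes $s/T$ to $\|\cB F\|/\|F\|$. Every other term replaces one or two factors $f_n$ by a monomial containing some $t^i$, and the powers of $T$ and $\Lambda$ combine to $\eta^i/\Lambda$. We bound these terms in turn, omitting the common factor $1/\Lambda$ and using $\sum_i\eta^i \le 1/\beta$.
\begin{enumerate}
    \item[(i)] The first sum in \eqref{eq:B} runs over $c \le n-2$ of the same parity as $n$. It contributes at most
    \[
        \sum_c\Big(\frac cn\Big)^{1/4} \le \frac12\int_0^n\Big(\frac xn\Big)^{1/4}dx = \frac{2n}5.
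    \]
    \item[(ii)] The second sum in \eqref{eq:B} contributes at most $n^2w_n/(N\beta) \le n\,wD^2/(N\beta)$.
    \item[(iii)] In $\frac1{2N}\tr U_n''$, the terms with $c \ge 1$ contribute at most $n^3/(N\beta) \le nD^2/(N\beta)$. The term with $c = 0$ contributes at most
    \[
        \frac{n^2\eta^{(n-2)/2}}{w_n} \le Cn\Big(\frac nD\Big)^{3/4}e^{-\beta n/2} \le Cn(\beta D)^{-3/4}.
    \]
    \item[(iv)] In $\Gamma(f_n, f_{n'})$, the terms with $c \ge 1$ contribute at most $2nn'wD/(N\beta)$. The term with $c = 0$ contributes at most
    \[
        \frac{2(nn')^{3/2}\eta^{(n+n'-2)/2}}{w_nw_{n'}} \le C\,\frac{(nn')^{5/4}e^{-\beta(n+n')/2}}{D^{3/2}} \le C\,\frac{nn'}{D}(\beta D)^{-1/2}.
    \]
\end{enumerate}
The sum of $nn'$ over pairs of factors is at most $LD$. Moreover, $wD^2/(N\beta) = K^3/B$ and $\beta D \ge B$. Therefore, with $C$ absolute,
\begin{equation}\label{eq:Bbound}
    \frac{\|\cB F\|}{\|F\|} \le \frac sT + \Big(\frac25 + \frac{CK^3}B + \frac C{\sqrt B}\Big)\frac L\Lambda.
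\end{equation}

For the remaining terms of \eqref{eq:L}, formula \eqref{eq:dt} gives
\[
    \frac{\|\partial_tf_n\|}{\|f_n\|} \le \frac{n^2 + N/w_n}{\Lambda} \le \frac{2nND^{-3/4}}\Lambda, \qquad\text{so}\qquad \frac{\|\partial_tF\|}{\|F\|} \le \frac sT + 2ND^{-3/4}\frac L\Lambda.
\]
In particular, $\|t\,\partial_tH\| \le 3ND^{1/4}\|H\|$ for all $H \in \cR$ of degree at most $D$. Hence, for large $N$,
\[
    \frac{\|\cL F - \cB F\|}{\|F\|} \le \frac{14D^{1/4}}N\,\frac{\|\partial_tF\|}{\|F\|} \le \frac s{DT} + \frac{28}{\sqrt D}\,\frac L\Lambda.
\]
Since $2/5 < 9/20$, the sum of this bound and \eqref{eq:Bbound} is at most \eqref{eq:budget} when $B$, and then $N$, are large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coefficients}]
Let $F = t^s\prod_{i \le j}f_{n_i}$. In $e^{\cL}F$, substitute
\begin{equation}\label{eq:subst}
    t = \frac{p_2}N, \qquad f_n = \sum_{i \le n/2}(-1)^i\binom{n-i}{i}t^ip_{n-2i}, \qquad p_0 = N.
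\end{equation}
The result is a formal polynomial $\sum_\nu c_\nu p_\nu$, which does not depend on $w$. By \eqref{eq:intertwine}, it represents $\bE\hat F(Z+G)$. Hence $\hat F = \sum_\nu c_\nu\wick{p_\nu}$ and $c_\emptyset = \bE\hat F(G)$.

Put $R = wD^{3/4}$, so that $R \le N$. Give $p_n$ the weight $8^{-n}R$ for $n \ge 1$, $n \ne 2$, and give $p_2$ the weight $8^{-2}\sqrt{RN}$. The resulting weighted norm is submultiplicative. In it, $t$ has norm $8^{-2}\sqrt{R/N} \le T_0$, because $D^{11/4} \le N$ for large $N$. The image of $f_2$ is zero. For $n \ne 2$, each monomial $t^ip_{n-2i}$ has norm at most $8^{-n}R$. This is clear if $n - 2i \notin \{0, 2\}$. Otherwise $n \ge 4$, and the monomial is $Nt^{n/2}$, with norm $8^{-n}N(R/N)^{n/4} \le 8^{-n}R$. So the image of $f_n$ has norm at most $4^{-n}R \le w_n\Lambda_0^{n/2}$.

Thus \eqref{eq:subst} is a contraction from $\|\cdot\|_0$ to the new norm. By Lemma~\ref{lem:flow},
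\[
    \sum_\nu|c_\nu|\,8^{-|\nu|}R^{m - m_2}(RN)^{m_2/2} \le \|F\|_1 \le (wD)^j(1 + 3\beta)^{D/2} \le D^je^{Cw}.
\]
Taking $w = 1$ bounds $c_\emptyset$. For $r = |\nu| \ge 1$, take $w = r^{7/8}$. As $r \le D$,
\[
    R \ge r^{3/2}D^{1/8}, \qquad \sqrt{RN} \ge r^{3/2}D^{1/16}(N/r^2)^{1/2}.
\]
The stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $1 \le r = |\nu| \le D$. Proposition~\ref{prop:moments} with $l = 0$ bounds $|\bE\,\wick{p_\nu}(W)|$. The gradient commutes with Wick ordering, and
\[
    \nabla p_\nu = \sum_i\nu_iZ^{\nu_i - 1}\prod_{i' \ne i}p_{\nu_{i'}}.
\]
Each summand has degree $r-1$ and contains $m-1$ traces, at most $m_2$ of them equal to $p_2$. So the same bound, with a larger $C$, holds for $\|\bE\nabla\wick{p_\nu}(W)\|_{\op}$ (trivially so if $r = 1$). By Proposition~\ref{prop:coefficients}, the contribution of $\nu$ to the quantity in the theorem is at most
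\[
    D^j(C\log N)^r\,D^{-m/16}(N/r^2)^{\min\{0,\ m - r/22\}}.
\]
If $m \ge r/44$, then $D^{-m/16} \le N^{-r/2112}$. If $m < r/44$, the last factor is at most $C^rN^{-r/132}$. There are at most $2^r$ partitions of $r$, so the total is at most
\[
    D^j\sum_{r \ge 1}\big(CN^{-1/2112}\log N\big)^r = O(N^{j/3 - c_0}). \qedhere
\]
\end{proof}

\subsection{Proofs for the noise matrix}
Let $\varrho$ be the standard semi-circle law. Call a sequence of polynomials $P = P_N$ \emph{admissible} if $\deg P = O(N^{1/3})$ and $\int|P|\,d\varrho = O(1/N)$. The polynomials $U_n(\cdot, 1)$ are orthonormal for $\varrho$, and bounded by $n+1$ on $[-2,2]$. So an admissible $P = \sum_n\alpha_nU_n(\cdot,1)$ satisfies
\begin{equation}\label{eq:admissible}
    N|\alpha_0| + N^{1/3}\sum_{n \ge 1}|\alpha_n| = O(1).
\end{equation}
For $Z \in \{W, G\}$, let $\Omega$ be the event $|\tau(Z) - 1| \le N^{-2/5}$. For $W$, Lemma~\ref{lem:norm} gives $\bP(\Omega^c) = O(N^{-2})$. The same holds for $G$, since $\tau(G) - 1$ is $O(1/N)$ in every $L^p$.

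\begin{lemma}\label{lem:admissible}
If $P_1, \ldots, P_j$ are admissible, then
\[
    \bE\Big[\mathbf 1_\Omega\prod_{i=1}^j\tr P_i\big(Z/\sqrt{\tau(Z)}\big)\Big]
\]
is bounded for $Z = W$ and for $Z = G$, and the difference of the two values tends to zero.
\end{lemma}
\begin{proof}
The even and odd parts of an admissible polynomial are admissible, so we may assume that each $P_i$ is even or odd. For such a $P$, of degree $d$,
\[
    \tau(Z)^{d/2}\tr P\big(Z/\sqrt{\tau(Z)}\big) = \sum_n\alpha_n\tau(Z)^{(d-n)/2}\tr U_n(Z, \tau(Z)),
\]
and the exponents $(d-n)/2$ are integers. By \eqref{eq:admissible} and Theorem~\ref{thm:comparison}, any fixed product of the right sides is bounded in $L^2$, and its means under $W$ and $G$ differ by $o(1)$. It remains to note that $\bP(\Omega^c) \to 0$, and that $\tau(Z)^{d/2} = 1 + o(1)$ uniformly on $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
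Define polynomials $Q_n, R_n$ and an entire function $S$ by
\[
    Q_n(2\cos\theta) = \frac1{2n+1}\sum_{|h| \le n}e^{\ii h\theta}, \qquad R_n(x) = \frac{1 - Q_n(x)}{n^2(2 - x)}, \qquad S(y) = \frac{\sinh\sqrt y}{\sqrt y}.
\]
On $[-2,2]$, we have $Q_n^2 + |R_n| \le C\min\{1, n^{-2}(2-x)^{-1}\}$. Take $n = \lfloor\kappa N^{1/3}\rfloor$ with $\kappa > 0$ fixed. Then $R_n^2$ is admissible, and so is $Q_n^p$ for each even $p \ge 4$. Locally uniformly in $y$,
\[
    Q_n(2 + yN^{-2/3}) \to S(\kappa^2y), \qquad R_n(2 + yN^{-2/3}) \to \frac{S(\kappa^2y) - 1}{\kappa^2y},
\]
while $Q_n(-2 + yN^{-2/3}) \to 0$.

\emph{Part (c).} The polynomial $Q_n$ is increasing on $[2, \infty)$. For $\kappa = 1$ and $0 \le y \le N^{2/3}$, we have $Q_n(2 + yN^{-2/3}) \ge ce^{c\sqrt y}$. Markov's inequality and Lemma~\ref{lem:admissible} for $Q_n^4$ give the tail bound for $\mu_1$. It extends to the norm because $-W$ has the same law as $W$. By Borel-Cantelli, $\tau \convas 1$ and $\limsup\|W\|_{\op} \le 2$ almost surely. The matching lower bounds follow from the almost sure convergence of the empirical spectral measure to $\varrho$ \cite{BM14}.

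\emph{Part (a).} Let $y_i = N^{2/3}(\mu_i/\sqrt\tau - 2)$ and $\xi_N = \sum_i\delta_{y_i}$. Lemma~\ref{lem:admissible} for $Q_n^4$, with $\kappa$ small, shows that $\xi_N([-L, \infty))$ is tight for every $L$. Let $\xi$ be a subsequential limit in law of $\xi_N$, in the vague topology.

Fix an even $p \ge 6$, and consider $\tr Q_n^p(W/\sqrt\tau)$. By (c), the probability that some $y_i$ exceeds $L$ is small for large $L$. Also by (c), any eigenvalues of $W/\sqrt\tau$ below $-2$ lie within $O_P(N^{-2/3})$ of $-2$. So the terms with $y_i < -L$ contribute at most $(C_\kappa/L + o_P(1))\tr Q_n^4(W/\sqrt\tau)$ for large $L$. It follows that, along the subsequence,
\[
    \tr Q_n^p(W/\sqrt\tau) \convd \int S(\kappa^2y)^p\,\xi(dy),
\]
jointly for finitely many values of $\kappa$. By Lemma~\ref{lem:admissible}, all joint moments on $\Omega$ are bounded, so they converge too. The same argument applies to $G$. There the limit is the Airy$_1$ process, because $\tau(G) = 1 + O_P(1/N)$. Taking $\kappa^2 = 6t_a/p$ and comparing, we obtain
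\begin{equation}\label{eq:sinc}
    \bE\prod_{a \le j}\int S(6t_ay/p)^p\,\xi(dy) = \bE\prod_{a \le j}\sum_iS(6t_a\chi_i/p)^p
\end{equation}
for all $j$ and all $t_1, \ldots, t_j > 0$.

Now let $p \to \infty$ through even integers, so that $S(6ty/p)^p \to e^{ty}$. For $y \ge 0$ the convergence is increasing, since $S(y) = \prod_{h \ge 1}(1 + y/(\pi h)^2)$. For $y < 0$, the inequality $S(y)^2 \le (1 + |y|/3)^{-1}$ gives $S(6ty/p)^p \le (1 + t|y|/2)^{-2}$. Fatou's lemma and the admissibility of $R_n^2$ show that $\int_{y<0}(1 + |y|)^{-2}\xi(dy)$ has finite moments of all orders, and likewise for the Airy$_1$ process. Monotone and dominated convergence therefore turn \eqref{eq:sinc} into
\[
    \bE\prod_{a \le j}\int e^{t_ay}\,\xi(dy) = \bE\prod_{a \le j}\sum_ie^{t_a\chi_i}.
\]
By (T5) and the uniqueness of Laplace transforms, $\xi$ is the Airy$_1$ process. By (c), no point escapes to $+\infty$. Hence the ordered top points converge jointly.

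\emph{Part (b).} By \eqref{eq:tau},
\[
    \tau - 1 = \sum_{d=1}^{N-1}\frac{2(N-d)}{N^2}(a_d^2 - 1) + \sum_{s=2}^{2N}\frac{N - |s - N - 1|}{N^2}(b_s^2 - 1) + O_P(N^{-1}).
\]
The squared coefficients in the two sums add up to $(4/3 + o(1))/N$ and $(2/3 + o(1))/N$. The Lindeberg theorem gives $\sqrt N(\tau - 1) \convd \cN(0, \varsigma^2)$. By (a), $\mu_j = 2 + (\tau - 1) + N^{-2/3}y_j + O_P(N^{-1})$, which proves (b).
\end{proof}

\subsection{Proofs for the spiked model}
Let $v_1, \ldots, v_N$ be orthonormal eigenvectors of $W$, corresponding to $\mu_1, \ldots, \mu_N$.

\begin{lemma}\label{lem:isotropic}
Let $u = u_N$ be deterministic unit vectors.
\begin{enumerate}
    \item[(a)] For each fixed $n$, $u^\top W^nu \convas \int x^n\,d\varrho$.
    \item[(b)] For each fixed $i$, $\langle u, v_i\rangle^2 = O_P(N^{-2/3 - c_0})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Wick's formula gives an expansion $\bE(Z+G)^n = \sum c_{l,\nu}Z^lp_\nu(Z)$. Each contraction carries a factor $1/N$ and creates at most one new trace, so $c_{l,\nu} = O(N^{-m})$. The constant term is $\bE G^n = (\int x^nd\varrho + O(1/N))I$. We have $Z^n = \sum c_{l,\nu}\wick{Z^lp_\nu}$. Hence Proposition~\ref{prop:moments}, with the exponent $m - r/22$, gives $\|\bE W^n - \bE G^n\|_{\op} \to 0$.

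Let $g = u^\top W^nu$, viewed as a function of the $3N-1$ inputs. Its gradient has length at most $n\|W\|_{\op}^{n-1}(\omega_1 + \omega_2)$. Let $\Xi$ be one plus the largest modulus among the inputs and their resampled copies. Resampling one input changes $W$ by at most $4\Xi^2/\sqrt N$ in operator norm. A first-order expansion therefore gives
\[
    \Big(\sum_i(g - g^{(i)})^2\Big)^{1/2} \le C_n\Xi^{2n}(1 + \|W\|_{\op})^n\big(\omega_1 + \omega_2 + N^{-1/2}\big).
\]
By (T4) and Lemma~\ref{lem:norm}, $\|g - \bE g\|_{L^p} = O(N^{-1/5})$ for every $p$. Borel-Cantelli gives (a).

(b) Fix $\kappa > 0$, let $n = \lfloor\kappa N^{1/3}\rfloor$, and put $P(x) = n^{-4}\int_0^xU_n(y,1)^6\,dy$. This polynomial is odd. For $0 < \theta \le \pi/2$, it satisfies $|P(2\cos\theta)| \le C\min\{1, (n\theta)^{-4}\}$, so it is admissible. Write $P = \sum_h\alpha_hU_h(\cdot,1)$, and let $F = \sum_h\alpha_ht^{(6n+1-h)/2}f_h \in \cR$. Then
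\[
    \nabla\hat F(W) = n^{-4}U_n(W,\tau)^6 + \frac2N\,\widehat{\partial_tF}(W)\,W.
\]
By \eqref{eq:admissible} and Theorem~\ref{thm:comparison}, $\|\bE\nabla\hat F(W)\|_{\op} = O(N^{-c_0})$.

Theorem~\ref{thm:comparison}, applied to squares, also bounds the $L^2$ norms at $W$ of the monomials $t^s$ and $t^sf_h$ ($h \ge 1$) of degree $O(N^{1/3})$. They are $O(1)$ and $O(N^{1/3})$, respectively. By \eqref{eq:dt}, each $\partial_t(t^sf_h)$ then has $L^2$ norm $O(N)$, so that $\|\widehat{\partial_tF}(W)\|_{L^2} = O(N^{2/3})$. Using $\|W\|_{L^2} = O(\log N)$, we conclude that
\[
    \bE\big[u^\top U_n(W,\tau)^6u\big] = O(n^4N^{-c_0}).
\]
The matrix $U_n(W,\tau)^6$ is positive semi-definite. On $\Omega \cap \{y_i \ge -\kappa^{-2}\}$, we have $U_n(\mu_i, \tau) \ge n/2$ for large $N$, because $S(-1) = \sin 1 > 1/2$. So the expectation of $\langle u, v_i\rangle^2$ on this event is $O(n^{-2}N^{-c_0})$. By Theorem~\ref{thm:edge}, the limiting probability of the event tends to one as $\kappa \to 0$.
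\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bbp}]
By scaling, take $\sigma = 1$. Let $\mathbf U$ be the matrix with columns $u_1, \ldots, u_k$, and let $\Theta = \mathrm{diag}(\lambda_1, \ldots, \lambda_k)$. Write $n_+(\cdot)$ for the number of positive eigenvalues. We use the usual reduction to a $k \times k$ problem (cf.\ \cite{BGN11}). If $z$ is not an eigenvalue of $W$, the two Schur complements of $\big(\begin{smallmatrix}W - z & \mathbf U \\ \mathbf U^\top & -\Theta^{-1}\end{smallmatrix}\big)$ give
\begin{equation}\label{eq:inertia}
    n_+(X - z) = n_+(W - z) + n_+\big(\mathbf U^\top(z - W)^{-1}\mathbf U - \Theta^{-1}\big).
\end{equation}
For fixed $z > 2$, Lemma~\ref{lem:isotropic}-(a), polarisation and Theorem~\ref{thm:edge}-(c) give
\[
    \mathbf U^\top(z - W)^{-1}\mathbf U \convas g(z)I, \qquad g(z) = \frac{z - \sqrt{z^2 - 4}}2.
\]
We have $g(z) > 1/\lambda$ exactly when $\lambda > 1$ and $z < \psi_1(\lambda)$. So, for $z > 2$ different from the $\psi_1(\lambda_i)$, the number of eigenvalues of $X$ above $z$ is almost surely eventually $\#\{i : \lambda_i > 1,\ \psi_1(\lambda_i) > z\}$. Together with $\ell_i \ge \mu_i \convas 2$, this proves (a).

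For (b), Weyl's inequality gives $\ell_{k+i} \le \mu_i$. Fix $z_0 > 2$ with $g(z_0)I - \Theta^{-1}$ positive definite. Fix $\varepsilon > 0$, and let $z = \mu_i - \varepsilon N^{-2/3}$. By Theorem~\ref{thm:edge} and (T5), the limiting probability of $\{\mu_{i+1} < z\}$ tends to one as $\varepsilon \to 0$. On this event, if also $\mu_1 < z_0$, we have
\[
    \mathbf U^\top(z - W)^{-1}\mathbf U \succeq \mathbf U^\top(z_0 - W)^{-1}\mathbf U - \Big(\frac{N^{2/3}}\varepsilon + \frac1{z_0 - \mu_1}\Big)\sum_{h \le i}\mathbf U^\top v_hv_h^\top\mathbf U.
\]
By Lemma~\ref{lem:isotropic}-(b), the right side is $g(z_0)I + o_P(1)$. Outside a further event of vanishing probability, \eqref{eq:inertia} therefore gives $n_+(X - z) = i + k$. That is, $\ell_{k+i} > \mu_i - \varepsilon N^{-2/3}$. Letting $\varepsilon \to 0$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aic}]
For $1 \le j < q$, let $\Delta_j = (\aic^{(\gamma)}_j - \aic^{(\gamma)}_{j-1})/N$. Almost surely $\|W\|_{\op} = O(1)$ and $\tau \to 1$, and hence $\sum_{i \ge j}\ell_i^2 = N\sigma^2\tau + O(1)$. So, almost surely,
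\[
    \Delta_j = \gamma - \frac{\ell_j^2}{2\sigma^2\tau} + O(N^{-1}) \ \text{ for \eqref{eq:unknown}}, \qquad \Delta_j = \gamma - \frac{\ell_j^2}{2\sigma^2} + O(N^{-1}) \ \text{ for \eqref{eq:known}}.
\]
For $j \le k$, both expressions have a negative limit by Theorem~\ref{thm:bbp}-(a). Thus $\hat k_\gamma \ge k$ eventually, almost surely.

For the scores \eqref{eq:unknown}, Theorem~\ref{thm:bbp}-(b) gives
\[
    N^{2/3}\Delta_{k+i} = N^{2/3}\delta_N - 2y_i + o_P(1).
\]
By Theorem~\ref{thm:edge}-(a), the signs of these increments converge jointly in law to the signs of $x - 2\chi_i$. The latter sequence is non-decreasing in $i$ and almost surely has no zero term, which yields the limit law in (a). Next, $\ell_{k+i} \le \sigma\mu_1$, and Theorem~\ref{thm:edge}-(c) gives $y_1 \le C(\log N)^2$ eventually, almost surely. So if $\delta_N \ge N^{-2/3}(\log N)^3$, all the $\Delta_{k+i}$ are eventually positive. This proves strong consistency.

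For the scores \eqref{eq:known}, the same theorems give
\[
    \sqrt N\Delta_{k+i} = \sqrt N\delta_N - 2\sqrt N(\tau - 1) + o_P(1).
\]
If $\varsigma > 0$, then with probability tending to one these increments all have the same sign. That sign is positive with limiting probability $\Phi(x/(2\varsigma))$, which gives the two limits in (b). If $\varsigma = 0$, then $\tau = 1$ and the argument for (a) applies. In each case, the criterion for weak consistency follows by passing to subsequences along which the rescaled $\delta_N$ converges in $[-\infty, \infty]$.
\end{proof}

\end{document}
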